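# Byzantine-Robust Federated Bilevel Optimization without Bounded Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for Byzantine-robust federated learning usually assume that the good nodes have similar gradients. Over-parameterized models, the usual reason for assuming a Polyak-Łojasiewicz (PL) lower level, can violate this assumption so badly that these guarantees tolerate no Byzantine node. We drop the assumption and count the good nodes whose lower-level loss is not driven to zero. With $B$ Byzantine nodes among $N$, and a joint PL condition number $\kappa$ above an absolute constant, we prove the following. ① If $s$ good nodes may be left unfitted, the optimal squared stationarity error, relative to the trivial bound, is $\Theta(\min\{1,\kappa B^2/s\})$. A Hessian-free method attains it. Hence the error and the unfitted fraction can both vanish exactly when $B=o(\sqrt{N/\kappa})$. ② The lower level alone can be solved at a linear rate for all but $O(\kappa B^2)$ good nodes. ③ Exhaustive search loses only $B$ good nodes, but every method with $Q\le e^{cB}$ gradient evaluations loses $\Omega(\min\{N,\kappa B^2/\log Q\})$, even on convex problems. When the nodes' gradients overlap little, $B^2$ improves to $B$ throughout and the logarithm disappears.

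## 1 Introduction

In federated learning, a server trains a model on data held by $N$ nodes. Up to $B$ of them are Byzantine and may send arbitrary messages. Tasks such as data cleaning and hyperparameter selection add a second level: the model must minimize a training loss, and subject to this it should have a small validation loss.

Maralappanavar & Bharath (2025) gave a Hessian-free algorithm for this problem, which they call FedBOB. Motivated by over-parameterized networks, they allow a nonconvex lower level that satisfies the PL inequality. Let $\alpha=B/N$, let $\lambda$ be the penalty weight, and let $\zeta_f,\zeta_g$ bound the gradient heterogeneity at the two levels. After $R$ rounds, their bounds on the squared penalty gradient and on the lower-level violation are

$$O\Big(\frac{\lambda^2}{R}+\alpha(\zeta_f^2+\lambda^2\zeta_g^2)\Big)\qquad\text{and}\qquad O\Big(\frac{1+\alpha\zeta_f^2}{\lambda^2}+\alpha\zeta_g^2\Big).$$

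Over-parameterization, however, works against bounded heterogeneity, because a large model can fit different nodes with different parameters. The simplest example has $G$ good nodes with losses $g_k(y)=\frac12(y_k-1)^2$ and average loss $g$. Here

$$\frac1G\sum_k\|\nabla g_k-\nabla g\|^2=(G-1)\|\nabla g\|^2,$$

so no finite $\zeta_g$ exists. Allowing the weaker bound $\zeta^2+\beta^2\|\nabla g\|^2$ does not help. Its breakdown point is $1/(2+\beta^2)$ (Allouah et al., 2023), which in this example excludes even one Byzantine node. This leads to our question.

> Q: *How well can the federated bilevel problem be solved when the model can fit all good nodes, but nothing makes their data similar?*

**Challenges:** The average loss cannot be controlled. Suppose two nodes have losses $\frac12(y-M)^2$ and $\frac12(y+M)^2$, and either may be Byzantine. Then a good node may suffer loss $M^2/2$, for arbitrarily large $M$. What can be controlled is *how many* good nodes suffer. Repeating the example on $B$ coordinates shows that a deterministic algorithm must be prepared to lose $B$ of them. It might lose many more, since a Byzantine node can contradict a combination of many good nodes without contradicting any one of them. It can also impose a constraint that contradicts nobody and only harms the upper level.

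**Contribution:** We show that the problem is governed by the number

$$s_\star:=\kappa B\min\{B,\Lambda\}.$$

Here $\kappa$ is the PL condition number and $\Lambda$ measures the overlap between gradients (Section 2.1). The choice $\Lambda=N$ is always valid and gives $s_\star=\kappa B^2$.

① We determine the trade-off between stationarity and violation up to constant factors (Theorems 1 and 2). The lower bound holds for all algorithms, with unlimited computation and communication.

② We solve the lower level for all but $16s_\star$ good nodes, at the linear rate of gradient descent without Byzantine nodes (Theorem 3).

③ We show that this count is optimal up to a logarithm for algorithms with polynomially many gradient evaluations, although $B$ is attainable with exponentially many (Theorem 4).

Items ② and ③ concern ordinary single-level training, where to our knowledge they are also new.

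### 1.1 Related Work

**Robust Federated Learning:** Under gradient similarity, optimal error floors are known (Karimireddy et al., 2022; Allouah et al., 2023). Recent work gives tight stochastic bounds and acceleration (Shi et al., 2025; Ruan et al., 2026; Gaucher et al., 2026). Exact solutions for *all* good nodes require redundancy among them (Gupta & Vaidya, 2020), a condition also used for PL losses (Dutta et al., 2023) and set intersection (Liu & Vaidya, 2024). The first example above has no redundancy. Mishchenko et al. (2023) counter heterogeneity with private parameters for each node, whereas we output one model. Liu & Vaidya (2022) discard the largest losses in a min-max formulation. Offline optimization with few violated constraints is classical (Matoušek, 1995) and is hard to approximate (Amaldi & Kann, 1998).

**Federated Bilevel Optimization:** Abbas et al. (2024) treat Byzantine nodes with a strongly convex lower level and second-order information. The closest work is Maralappanavar & Bharath (2025), which builds on the penalty method of Shen & Chen (2023). Its setting and ours are incomparable: we strengthen its PL condition, and remove its heterogeneity bounds and its Lipschitz bound on $g_k$.

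**Borrowed techniques:** We use square-root exact penalties (Ye et al., 1997), whose gradients resemble the normalized gradients of Zuo et al. (2024). We also use spectral filtering (Steinhardt et al., 2018; Diakonikolas et al., 2019), local-ratio accounting (Bar-Yehuda & Even, 1985), and the hidden-set argument of Svitkina & Fleischer (2011). The main new ingredient is a nested family of convex constraints, which shows that $s_\star$ is the true price.

## 2 Problem Statement

Let $\mathcal G$ and $\mathcal B$ be the good and Byzantine nodes, with $G=|\mathcal G|$, $|\mathcal B|\le B$ and $1\le B<N/2$. Write $z=(x,y)$. The problem is

$$\min_{x,y}\ f(x,y):=\frac1G\sum_{k\in\mathcal G}f_k(x,y)\quad\text{subject to}\quad y\in\arg\min_{y'}\ g(x,y'):=\frac1G\sum_{k\in\mathcal G}g_k(x,y').\tag{1}$$

Under the assumptions below, the constraint says that $g_k(z)=0$ for every good $k$. We judge a point by

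$$\mathrm{Viol}_\epsilon(z):=|\{k\in\mathcal G:g_k(z)>\epsilon\}|,\qquad \mathrm{Stat}(z):=\inf_{a\ge0}\Big\|\nabla f(z)+\sum_{k\in\mathcal G}a_k\nabla g_k(z)\Big\|.$$

Stat is the KKT residual for minimizing $f$ without increasing any good node's loss. Equal weights $a_k=\lambda/G$ give the usual penalty gradient. For convex functions, $f(z)-f(z')\le\mathrm{Stat}(z)\|z-z'\|$ for every feasible $z'$.

### 2.1 Preliminaries

**Assumption 1** *(Smoothness).* For each $k\in\mathcal G$, $f_k$ is $l$-Lipschitz and $L_f$-smooth in $z$, and $g_k$ is nonnegative and $L$-smooth in $z$. The function $f$ is bounded below.

Thus $\mathrm{Stat}\le l$ everywhere. The descent lemma and nonnegativity give

$$\|\nabla g_k(z)\|^2\le2Lg_k(z).\tag{2}$$

**Assumption 2** *(Joint PL inequality).* There is $\mu\in(0,L]$ such that, for all $z$ and all weights $a_k\ge0$,

$$\Big\|\sum_{k\in\mathcal G}a_k\nabla_yg_k(z)\Big\|^2\ge2\mu\sum_{k\in\mathcal G}a_k^2g_k(z).$$

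We put $\kappa=L/\mu$. Assumption 2 follows from the tangent-kernel condition that is normally used to derive PL (Section 4). With all $a_k=1$, it shows that gradient descent in $y$ converges to a common zero of the good losses for every $x$.

**Definition 1** *(Overlap).* A number $\Lambda\ge1$ is an overlap bound if, for all $z$ and all real $a_k$,

$$\Big\|\sum_{k\in\mathcal G}a_k\nabla g_k(z)\Big\|^2\le2\Lambda L\sum_{k\in\mathcal G}a_k^2g_k(z).$$

By (2), $\Lambda=N$ always works. Orthogonal gradients allow $\Lambda=1$. We write $D=\min\{B,\Lambda\}$, so that $s_\star=\kappa BD$. An instance is *admissible* if it satisfies both assumptions and has overlap bound $\Lambda$. The server knows $B$ and these constants. Byzantine nodes know everything and may collude.

## 3 Algorithm Design

Both algorithms give each node a budget $w_k$, initially $1$. A node is *active* while $w_k>0$.

**Definition 2** *(Charge).* Given scores $\pi_k\ge0$ on the active nodes, not all zero, a charge subtracts from $w$ the largest multiple of $\pi$ that keeps $w\ge0$.

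Each charge deactivates at least one node.

**Lemma 1.** *Suppose that in every charge the good scores sum to at most $\Gamma$ times the Byzantine scores. Then the total amount charged to good nodes is at most $\Gamma\sum_{k\in\mathcal B}(1-w_k)\le\Gamma B$.*

*Proof:* Each charge takes from the good nodes at most $\Gamma$ times what it takes from the Byzantine nodes. Sum over the charges. □

The aggregator $\mathtt{RSum}(v_1,\dots,v_N)$ starts with fresh budgets and proceeds as follows.

1. Set $w_k=0$ whenever $\|v_k\|^2>L$.
2. If $\Lambda<B$, then while $\sum_kw_kv_kv_k^\top$ has a unit eigenvector $e$ with eigenvalue above $2\Lambda L$, charge the scores $w_k\langle e,v_k\rangle^2$.
3. Return $\sum_kw_kv_k$.

**Lemma 2.** *If the good inputs satisfy $\|v_k\|^2\le L$ and $\sum_{k\in\mathcal G}v_kv_k^\top\preceq\Lambda LI$, then $\mathtt{RSum}$ returns a vector within $\sqrt{3LBD}$ of $\sum_{k\in\mathcal G}v_k$.*

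*Proof:* Appendix A. □

### 3.1 The Algorithms

With the penalty $\lambda g$, a node gains influence by claiming a large loss. We cap this influence by taking a smoothed square root of each loss separately. Let $\tau=\sqrt{2\epsilon}$ and

$$h(z):=f(z)+\lambda\sum_{k\in\mathcal G}\phi(g_k(z)),\qquad \phi(t):=\begin{cases}t/\tau,&t\le\epsilon,\\ \sqrt{2t}-\tau/2,&t>\epsilon.\end{cases}$$

For a target count $s$, set

$$\theta=\sqrt{s_\star/s},\qquad\lambda=\frac{2l}{\sqrt{\mu s}},\qquad L_h=L_f+\frac{2\lambda NL}{\tau}.$$

---
**Algorithm 1** (bilevel problem). Starting from $z_0$, for $r=0,1,\dots$:

1. Node $k$ sends $d_k=\nabla f_k(z_r)$ and $v_k=\nabla g_k(z_r)/\max\{\tau,\sqrt{2g_k(z_r)}\}$.
2. Replace every $d_k$ of norm above $l$ by $0$. Set $d=\frac1N\sum_kd_k+\lambda\,\mathtt{RSum}(v_1,\dots,v_N)$.
3. If $\|d\|\le8l\theta$, output $z_r$. Otherwise set $z_{r+1}=z_r-d/(2L_h)$.
---

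The second algorithm treats a failure of the PL inequality as evidence of an attack. Below, $A$ is the current active set, $\Phi=\sum_{k\in A}\ell_k$, $d=\sum_{k\in A}d_k$, and $v_k=d_k/\sqrt{2\ell_k}$, with $0/0=0$.

---
**Algorithm 2** (lower level, $x$ fixed). Start from $y_0$ with all budgets $1$. For $r=0,1,\dots$:

1. Each active node sends $\ell_k=g_k(x,y_r)$ and $d_k=\nabla_yg_k(x,y_r)$.
2. Deactivate $k$ if $\|d_k\|^2>2L\ell_k$, or if $r\ge1$ and $\ell_k>\bar\ell_k$.
3. If $r=0$, deactivate the $B$ active nodes with the largest $\ell_k$.
4. Repeat until neither rule applies:
   - (a) If $\Lambda<B$ and $\sum_{k\in A}v_kv_k^\top$ has a unit eigenvector $e$ with eigenvalue above $2\Lambda L$, charge the scores $\langle e,v_k\rangle^2$.
   - (b) Otherwise, if $\|d\|^2<\mu\Phi/2$, charge the scores $\ell_k$.
5. If $\Phi\le\epsilon$, output $y_r$. Otherwise set $\delta=-d/(NL)$, $y_{r+1}=y_r+\delta$, and $\bar\ell_k=\ell_k+\langle d_k,\delta\rangle+\frac L2\|\delta\|^2$.
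---

### 3.2 Convergence Analysis

**Theorem 1.** *Let $\epsilon>0$ and $144s_\star\le s\le N$. On every admissible instance, the output $\hat z$ of Algorithm 1 satisfies*

$$\mathrm{Viol}_\epsilon(\hat z)\le s,\qquad\mathrm{Stat}(\hat z)^2\le\|\nabla h(\hat z)\|^2\le144\,l^2\,\frac{s_\star}{s}.$$

*It uses at most $1+L_h\Delta/(8l^2\theta^2)$ rounds, where $\Delta=f(z_0)-\inf f+\lambda\sum_{k\in\mathcal G}\sqrt{2g_k(z_0)}$.*

*Proof:* Appendix B. □

Neither bound worsens as $\epsilon\to0$. Only the number of rounds grows, as $\epsilon^{-1/2}$. In the lower bounds, $c_0$ and $\kappa_0$ denote positive absolute constants, which we have not optimized.

**Theorem 2.** *Let $l,L_f,\epsilon>0$, $\kappa\ge\kappa_0$ and $\Lambda\ge1$, and let $1\le s\le c_0N$ be an integer. Consider any randomized algorithm, even one in which nodes send their entire functions. There is an admissible instance with convex $f_k,g_k$ on which, with probability at least $1/2$, its output satisfies*

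$$\mathrm{Viol}_\epsilon(\hat z)>s\qquad\text{or}\qquad\mathrm{Stat}(\hat z)^2\ge c_0\,l^2\min\Big\{1,\frac{s_\star}{s}\Big\}.$$

*Proof:* Appendices C and D. □

**Stationarity versus violation:** A count of $B$ is always attainable by exhaustive search. Run gradient descent in $y$ for all sets of $N-B$ nodes in parallel, and stop when all members of some set report loss at most $\epsilon$. One set contains only good nodes, so the search terminates, and only nodes outside the successful set can be unfitted. Since $\mathrm{Stat}\le l$, we obtain the following.

**Corollary 1.** *For $\kappa\ge\kappa_0$ and integers $B\le s\le c_0N$, the smallest value of $\mathrm{Stat}^2$ that can be guaranteed together with $\mathrm{Viol}_\epsilon\le s$ is*

$$\Theta\Big(l^2\min\Big\{1,\frac{\kappa B\min\{B,\Lambda\}}{s}\Big\}\Big).$$

*For $\kappa\ge\kappa_0$ and $N\to\infty$, one can guarantee both $\mathrm{Viol}_\epsilon=o(N)$ and $\mathrm{Stat}=o(l)$ if and only if $s_\star=o(N)$. With unrestricted overlap, this means $B=o(\sqrt{N/\kappa})$.*

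For the second claim, take $s=\sqrt{s_\star N}$ in Theorem 1 and $s=\lfloor c_0N\rfloor$ in Theorem 2. We next consider the lower level alone.

**Theorem 3.** *Let $\Phi^0=\sum_{k\in\mathcal G}g_k(x,y_0)$ and $0<\epsilon\le\Phi^0$. On every admissible instance, Algorithm 2 stops within $2+4\kappa N\ln(\Phi^0/\epsilon)$ rounds, and its output satisfies*

$$\mathrm{Viol}_\epsilon(x,\hat y)\le16s_\star.$$

*All iterates lie within $\sqrt{32\Phi^0/\mu}$ of $y_0$. It suffices that smoothness, (2), Assumption 2 and the overlap bound hold on this ball.*

*Proof:* Appendix E. □

The gap between $s_\star$ and the count $B$ of exhaustive search is inherent. An *oracle call* evaluates one node's loss and gradient at one point. In the next theorem, losses are accessible only through such calls, and calls made in local steps are counted.

**Theorem 4.** *Let $\kappa\ge\kappa_0$, $N\ge4B$, $\epsilon>0$, and $b_0:=\lceil8\ln(2Q+2)\rceil\le B$. For every randomized algorithm making at most $Q$ oracle calls, there is an admissible convex instance, with $g_k(0)\le30\epsilon$ for all good $k$, on which with probability at least $1/2$*

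$$\mathrm{Viol}_\epsilon(\hat z)\ge c_0\min\big\{N,\ \kappa B\min\{\Lambda,B/b_0\}\big\}.$$

*Proof:* Appendices C and F. □

So in this range of $Q$, the count $\min\{N,16s_\star\}$ is optimal up to a factor $O(\log Q)$, and up to a constant when $\Lambda\le B/b_0$. For least-squares losses, the two algorithms combine to give a linear rate of fitting in the bilevel problem.

**Corollary 2.** *In Theorem 1, suppose also that $g_k=\frac12\|F_k\|^2$, where the Jacobian $J_k$ of $F_k$ is $L_J$-Lipschitz. In $R_0+O(\kappa N\log(2+1/\epsilon))$ rounds, with $R_0$ independent of $\epsilon$, one can find $\hat z$ with $\mathrm{Viol}_\epsilon(\hat z)\le2s$ and*

$$\min_{\|\chi_k\|\le\lambda}\Big\|\nabla f(\hat z)+\sum_{k\in\mathcal G}J_k(\hat z)^\top\chi_k\Big\|\le13\,l\sqrt{s_\star/s}.$$

*Proof:* Appendix E. □

**Complexity:** In each round, a node computes one loss value and at most two gradients. The server solves $O(N)$ eigenvalue problems of size at most $N\times N$. The average $g$ is $L$-smooth with PL constant $\mu/G$, so the standard bound for gradient descent without Byzantine nodes is $O(\kappa G\log(\Phi^0/\epsilon))$ rounds. Theorem 3 matches it.

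### 3.3 Proof Sketch of Theorems 2 and 4

At least half the entries of a vector $u\in\mathbb R^n$ are no smaller than the mean of its lower half. Hence the $n$ convex constraints "$u_i$ is at least $1$ below that mean" always fail for half the indices. Their normals cancel only under weights that are spread over many indices. At a given point, removing $b$ random constraints therefore leaves normals with PL constant about $b/n$. This allows $n\approx\kappa B$ nodes.

For the second factor, we share each constraint among a group of $m\approx D$ nodes, using another copy of the same construction. Cancelling weights must now also spread within each group, where the normals add coherently. Removing $b\approx B/m$ groups leaves PL constant about $bm/n$. So we can afford $n\approx\kappa B$ groups, which hold about $\kappa BD$ nodes.

## 4 Examples

We report no experiments. The following models illustrate the assumptions.

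**Least squares:** Let $g_k=\frac12\|F_k\|^2$. Let $J$ be the stacked Jacobian of the good residuals, and $J_y$ its $y$-block. Then $\sum_ka_k\nabla_yg_k=J_y^\top(a_kF_k)_k$. Hence $J_yJ_y^\top\succeq\mu I$ gives Assumption 2, and $\|J\|^2\le\Lambda L$ gives the overlap bound. Neither condition involves the labels.

**Label correction:** Let $F_k=X_ky-b_k-A_kx$, where $x$ corrects the labels $b_k$ and the stacked matrix $A$ has norm at most $1$. Suppose the good nodes hold at most $d_y/4$ samples in total, with independent $\mathcal N(0,I/d_y)$ features in dimension $d_y$. With probability at least $1-2e^{-d_y/32}$, the singular values of the stacked feature matrix lie in $[1/4,7/4]$ (Davidson & Szarek, 2001). We may then take $\kappa=65$ and $\Lambda=1$, so $s_\star=65B$ for arbitrary labels.

**Wide networks:** For sufficiently wide smooth networks, a tangent kernel that is positive definite at initialization stays uniformly so on a prescribed ball (Liu et al., 2022). The local form of Theorem 3 is designed for this case.

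## 5 Conclusion

Without gradient similarity, Byzantine nodes can deny a good model to some good nodes, and $\kappa B\min\{B,\Lambda\}$ determines to how many. This number fixes the optimal trade-off between stationarity and violation up to constants. It also fixes, up to a logarithm, what efficient single-level training can achieve. Our results assume exact gradients and a model that can fit all good nodes, and they do not bound the losses of unfitted nodes. Stochastic gradients and the logarithm in Theorem 4 remain open.

## A Proof of Lemma 2

Step 1 removes no good node. If $B\le\Lambda$, the error is a sum of at most $B$ vectors of norm at most $\sqrt L$. It is thus at most $B\sqrt L=\sqrt{LBD}$.

Suppose $\Lambda<B$. In each charge, all scores sum to more than $2\Lambda L$ and the good scores to at most $\Lambda L$. So Lemma 1 applies with $\Gamma=1$. Writing $U=\sum_{\mathcal B}w_k$ for the final Byzantine budget, we get $\sum_{\mathcal G}(1-w_k)\le B-U$. For any unit vector $e$, Cauchy–Schwarz gives

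$$\Big\langle e,\sum_{\mathcal B}w_kv_k-\sum_{\mathcal G}(1-w_k)v_k\Big\rangle\le\sqrt{2\Lambda LU}+\sqrt{\Lambda L(B-U)}\le\sqrt{3\Lambda LB}.\qquad\square$$

We also record how the hypotheses of the lemma arise. Let $v_k=\nabla g_k(z)/\rho_k$, where $\rho_k\ge\sqrt{2g_k(z)}$ and $0/0=0$. Definition 1 gives $\|\sum_{\mathcal G}a_kv_k\|^2\le\Lambda L\|a\|^2$ for all real $a$. Together with (2), this yields

$$\|v_k\|^2\le L,\qquad\sum_{k\in\mathcal G}v_kv_k^\top\preceq\Lambda LI.\tag{3}$$

The same holds with $\nabla_y$ in place of $\nabla$.

## B Proof of Theorem 1

**Smoothness.** Let $\rho_k=\max\{\tau,\sqrt{2g_k}\}$. The gradient of $\phi(g_k)$ is $v_k=\nabla g_k/\rho_k$. By (2), $\rho_k$ is $\sqrt L$-Lipschitz. The identity

$$v_k(z)-v_k(z')=\frac{\nabla g_k(z)-\nabla g_k(z')}{\rho_k(z)}+v_k(z')\,\frac{\rho_k(z')-\rho_k(z)}{\rho_k(z)}$$

then shows that $v_k$ is $(2L/\tau)$-Lipschitz. Hence $h$ is $L_h$-smooth. Since $0\le\phi(t)\le\sqrt{2t}$, we have $h(z_0)-\inf h\le\Delta$.

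**Gradient error.** We have $\theta\le1/12$ and $B/N\le s_\star/s=\theta^2$. The upper-level error is

$$\Big\|\frac1N\sum_kd_k-\nabla f\Big\|=\frac1N\Big\|\sum_{k\in\mathcal B}(d_k-\nabla f)\Big\|\le\frac{2lB}N\le\frac{l\theta}6.$$

By (3) and Lemma 2, the lower-level error is at most $\lambda\sqrt{3LBD}=2\sqrt3\,l\theta$. So $\|d-\nabla h(z_r)\|\le4l\theta$ in every round.

**Termination.** If $\|d\|>8l\theta$, then $\langle\nabla h(z_r),d\rangle\ge\|d\|^2/2$. Therefore

$$h(z_{r+1})\le h(z_r)-\frac{\|d\|^2}{4L_h}+\frac{\|d\|^2}{8L_h}\le h(z_r)-\frac{8l^2\theta^2}{L_h}.$$

This bounds the number of rounds. At the output, $\mathrm{Stat}(\hat z)\le\|\nabla h(\hat z)\|\le12l\theta\le l$.

**Violation.** Apply Assumption 2 at $\hat z$ with $a_k=1/\rho_k$. Each node with $g_k>\epsilon$ has $2a_k^2g_k=1$. Hence

$$\lambda\sqrt{\mu\,\mathrm{Viol}_\epsilon(\hat z)}\le\lambda\Big\|\sum_{\mathcal G}v_k\Big\|\le\|\nabla h(\hat z)\|+l\le2l=\lambda\sqrt{\mu s}.\qquad\square$$

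## C The Hard Instances

Put $K=\kappa/1664$ and $\sigma=L/26$, and choose $\kappa_0$ so that $K\ge16$. The construction has integer parameters $n\ge8$ and $1\le m\le\Lambda$ with $nm\le N$. It has real parameters $\eta\in(0,1]$ and $0\le\gamma\le1/\sqrt{nm}$.

Index $nm$ nodes by pairs $k=(i,j)\in[n]\times[m]$, and call $i$ the *group* of $k$. All other nodes are good and have $g_k\equiv0$. No function depends on $x$. The lower variable is $y=(t,u,\omega)\in\mathbb R^{n\times m}\times\mathbb R^n\times\mathbb R$, and $t_i$ is row $i$ of $t$.

Let $P$ be the set of probability vectors on $[n]$ with entries at most $(1+\eta)/n$. Let $P_0$ be the set of probability vectors on $[m]$ with entries at most $2/m$. Then $\|p\|^2\le2/n$ for $p\in P$ and $\|q\|^2\le\min\{1,2/m\}$ for $q\in P_0$. Write $p(S)=\sum_{i\in S}p_i$. Define the vector $\nu_k(p,q)$ by

$$\langle\nu_k(p,q),y\rangle=(t_{ij}-\langle q,t_i\rangle)+(u_i-\langle p,u\rangle)+\gamma\omega.$$

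Its squared norm lies between $(1-2/n)^2$ and $2+(1+2/n)+\gamma^2$, and hence in $[1/2,4]$.

For a nonempty compact convex set $P'\subseteq P$, define

$$\psi_k(y)=2+\max_{p\in P',\,q\in P_0}\Big\{\langle\nu_k(p,q),y\rangle-\tfrac12\|p\|^2-\tfrac12\|q\|^2\Big\},$$

$$C_k=\{\psi_k\le0\},\qquad g_k(y)=\frac\sigma2\,\mathrm{dist}(y,C_k)^2.$$

The maximizer is unique by strong concavity. So $\psi_k$ is convex and differentiable, with gradient $\nu_k(p,q)$ at the maximizer. At the point with $u_i=-8/3$ and all other coordinates zero, $\psi_k<0$. Thus Slater's condition holds and $g_k(0)\le32\sigma/9$. The function $g_k$ is convex and $\sigma$-smooth.

Let $\Pi_k$ be the projection of $y$ onto $C_k$, and let $(p^k,q^k)$ be the maximizer at $\Pi_k$. The projection is characterized by

$$y-\Pi_k=\beta_k\nu_k(p^k,q^k),\qquad\beta_k\ge0,\qquad\psi_k(\Pi_k)\le0,\qquad\beta_k\psi_k(\Pi_k)=0,\tag{4}$$

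and $\nabla g_k(y)=\sigma(y-\Pi_k)$.

For coefficients $w\in\mathbb R^{n\times m}$ (unrelated to the budgets), put

$$\xi=\sum_kw_k\nu_k(p^k,q^k)=(\xi^t,\xi^u,\gamma W),\qquad W=\sum_kw_k,\qquad\xi'=(\xi^t,\xi^u).$$

**Lemma 3.** *At every $y$:*

*(i) For real $w$, $\|\xi\|^2\le13m\|w\|^2$.*

*(ii) For $w\ge0$, $\|w\|\le2\|\xi'\|+2W/\sqrt{nm}$.*

*(iii) If $w\ge0$ vanishes on a set $S$ of $b$ groups, then $\sqrt b\,\|\xi'\|\ge\sum_kw_kp^k(S)$.*

*Proof:* Let $w_i$ be row $i$ of $w$, and let $\bar w\in\mathbb R^n$ be the vector of row sums. Then

$$\xi^t_i=w_i-\sum_jw_{ij}q^{(i,j)},\qquad\xi^u=\bar w-\sum_kw_kp^k.$$

(i) The triangle and Cauchy–Schwarz inequalities give $\|\xi^t\|\le(1+\sqrt2)\|w\|$, $\|\xi^u\|\le(1+\sqrt2)\sqrt m\|w\|$ and $|\gamma W|\le\|w\|$. Add the squares.

(ii) For $w\ge0$, the two identities give

$$\|w\|\le\|\xi^t\|+\sqrt{2/m}\,\|\bar w\|,\qquad\|\bar w\|\le\|\xi^u\|+\sqrt{2/n}\,W.$$

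Combine them, using $\|\xi^t\|+\sqrt2\|\xi^u\|\le2\|\xi'\|$.

(iii) Here $\sum_{i\in S}\xi^u_i=-\sum_kw_kp^k(S)$. Apply Cauchy–Schwarz. □

**Lemma 4.** *The losses have overlap bound $\Lambda$. Assumption 2 holds provided that, at every $y$,*

$$\|w\|\le4\sqrt K\,\|\xi\|\quad\text{for all }w\ge0\text{ supported on good nodes.}\tag{5}$$

*Proof:* With $w_k=a_k\beta_k$, equation (4) gives

$$\Big\|\sum_ka_k\nabla g_k\Big\|^2=\sigma^2\|\xi\|^2,\qquad\frac\sigma2\|w\|^2\le2\sum_ka_k^2g_k\le4\sigma\|w\|^2.$$

By Lemma 3(i), the first quantity is at most $26m\sigma=mL$ times $2\sum_ka_k^2g_k$. Under (5), and for $a\ge0$ supported on good nodes, it is at least $\sigma/(64K)=\mu$ times that sum. □

For a point $y$, let $p^y\in P$ be uniform on the $\lceil n/(1+\eta)\rceil$ smallest entries of $u$, with ties broken by index.

**Lemma 5.** *Suppose $p^y\in P'$ and $|S|\le\eta n/4$. Then at least $\eta nm/8$ nodes outside the groups in $S$ satisfy $\mathrm{dist}(y,C_k)\ge(1+\gamma\omega)/2$.*

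*Proof:* At least $n-\lceil n/(1+\eta)\rceil+1\ge\eta n/2$ indices satisfy $u_i\ge\langle p^y,u\rangle$. At least $\eta n/4$ of them lie outside $S$. For each such $i$, let $q\in P_0$ be uniform on the $\lceil m/2\rceil$ smallest entries of $t_i$. At least $m/2$ indices $j$ satisfy $t_{ij}\ge\langle q,t_i\rangle$.

For these nodes, $\nu=\nu_k(p^y,q)$ satisfies $\langle\nu,y\rangle\ge\gamma\omega$. On the other hand, $\psi_k\ge1+\langle\nu,\cdot\rangle$, so $\langle\nu,\cdot\rangle\le-1$ on $C_k$. The claim follows from $\|\nu\|\le2$. □

## D Proof of Theorem 2

We may assume $B\le s$. Otherwise use only $s$ Byzantine nodes, for which the minimum in the theorem still equals $1$.

**Instance.** Take $P'=P$ and

$$\eta=\frac1{256},\quad m=\lfloor D\rfloor,\quad b=\Big\lfloor\frac Bm\Big\rfloor,\quad n=\Big\lfloor\frac{2048s}m\Big\rfloor+1,\quad\gamma=\frac1{\sqrt{Knm}}.$$

Then $2048s<nm\le2049s\le N$ for small enough $c_0$. Also $b\le\eta n/4$, $m\ge D/2$ and $B/2\le bm\le B$. Since $\gamma W\le\|\xi\|$, Lemma 3(ii) gives $\|w\|\le(2+2\sqrt K)\|\xi\|$ for all $w\ge0$. So (5) holds whichever nodes are good.

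Choose $\omega_0\ge0$ with $\sigma(1+\gamma\omega_0)^2/8>\epsilon$. Give every node the same upper loss $f$, a function of $\omega$ alone with derivative

$$-\min\big\{l,\ \max\{0,\ l-L_f(\omega-\omega_0)\}\big\}.$$

This function is convex and satisfies Assumption 1.

Let $S$ be a uniformly random set of $b$ groups. Their nodes are Byzantine, but they follow the protocol using the functions just defined. Hence the output $\hat y$ is independent of $S$. Fix $\hat y$, which fixes all the vectors $p^k$.

**Few nodes avoid $S$.** Call $k$ *exceptional* if $p^k(S)<b/(2n)$. The variable $(1+\eta)b/n-p^k(S)$ is nonnegative with mean $\eta b/n$. By Markov's inequality, $k$ is exceptional with probability at most $2\eta$. By Markov's inequality again, with probability at least $1/2$ there are at most $4\eta nm=nm/64$ exceptional nodes. Assume this event, and assume $\mathrm{Viol}_\epsilon\le s$.

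**The residual is large.** Since $\eta nm/8>s$, Lemma 5 forces $\hat\omega<\omega_0$. Thus $\nabla f=(0,0,-l)$. By (4), every vector in the definition of Stat has the form $(\xi',\gamma W-l)$, for some $w\ge0$ that vanishes on the groups in $S$.

Suppose such a vector has norm at most $l/2$. Then

$$W\ge\frac l{2\gamma}=\frac l2\sqrt{Knm},\qquad\|\xi'\|\le\frac l2\le\frac W{\sqrt{nm}}.$$

Lemma 3(ii) gives $\|w\|\le4W/\sqrt{nm}$. The exceptional nodes therefore carry total weight at most $\sqrt{nm/64}\,\|w\|\le W/2$. By Lemma 3(iii),

$$\|\xi'\|\ge\frac1{\sqrt b}\cdot\frac W2\cdot\frac b{2n}\ge\frac l8\sqrt{\frac{Kbm}n}.$$

We conclude that $\mathrm{Stat}^2\ge l^2\min\{1/4,\ Kbm/(64n)\}$. Finally,

$$\frac{Kbm}n=\frac{K\cdot bm\cdot m}{nm}\ge\frac{s_\star}{4\cdot1664\cdot2049\,s}.$$

The alternative in the theorem thus holds with probability at least $1/2$ over $S$ and the algorithm's randomness. By averaging, it holds with that probability for some fixed $S$. □

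## E Proof of Theorem 3 and Corollary 2

**Rate and path length.** Let $\Phi_r$ be the value of $\Phi$ at step 5 of round $r$. Good nodes always pass step 2, and every node that passes has $\ell_k\ge0$. Step 3 removes at least as much reported loss as the active Byzantine nodes hold. Hence $\Phi_0\le\Phi^0$.

The test $\|d_k\|^2\le2L\ell_k$ implies $\bar\ell_k\ge0$. A node that stays active in round $r+1$ reports at most $\bar\ell_k$. Therefore

$$\Phi_{r+1}\le\sum_{k\in A}\bar\ell_k\le\Phi_r-\frac{\|d\|^2}{2NL}\le\Big(1-\frac1{4\kappa N}\Big)\Phi_r.$$

The last step holds because rule (b) does not apply at step 5. This proves the round bound. Also,

$$\sqrt{\Phi_r}-\sqrt{\Phi_{r+1}}\ge\frac{\Phi_r-\Phi_{r+1}}{2\sqrt{\Phi_r}}\ge\frac{\|d\|\,\|\delta\|}{4\sqrt{\Phi_r}}\ge\sqrt{\frac\mu{32}}\,\|\delta\|.$$

Summing bounds the path length by $\sqrt{32\Phi_0/\mu}$. Both displays follow from the server's tests alone. So the iterates stay in the stated ball, and the assumptions are used only there.

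**Counting good nodes.** Under rule (a), (3) shows that the good scores sum to less than the Byzantine scores.

Under rule (b), let $\Phi_{\mathcal G}$ and $\Phi_{\mathcal B}$ be the good and Byzantine parts of $\Phi$. We have

$$\Big\|\sum_{k\in A\cap\mathcal B}d_k\Big\|^2\le4DL\,\Phi_{\mathcal B}.$$

If $B\le\Lambda$, this follows from step 2 and Cauchy–Schwarz. If $\Lambda<B$, it follows from $d_k=\sqrt{2\ell_k}\,v_k$ and the fact that rule (a) does not apply.

Now apply Assumption 2 with weight $1$ on the active good nodes and weight $0$ on the others:

$$\sqrt{2\mu\Phi_{\mathcal G}}\le\|d\|+2\sqrt{DL\Phi_{\mathcal B}}\le\sqrt{\mu\Phi_{\mathcal G}/2}+\sqrt{\mu\Phi_{\mathcal B}/2}+2\sqrt{DL\Phi_{\mathcal B}}.$$

Rearranging gives $\Phi_{\mathcal G}\le(1+2\sqrt{2\kappa D})^2\Phi_{\mathcal B}\le15\kappa D\,\Phi_{\mathcal B}$.

By Lemma 1, charges deactivate at most $15s_\star$ good nodes. Step 3 deactivates at most $B\le s_\star$ more. Every good node that is active at termination has loss at most $\epsilon$. This proves Theorem 3. □

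**Proof of Corollary 2.** Run Algorithm 1 with the tolerance $\epsilon_0$ defined by

$$(L_f+\lambda NL_J)\sqrt{32N\epsilon_0/\mu}=l\theta.$$

At its output, the multipliers $\chi_k=\lambda F_k/\max\{\sqrt{2\epsilon_0},\|F_k\|\}$ have norm at most $\lambda$ and give residual at most $12l\theta$.

From this point run Algorithm 2, changing step 3 to deactivate all nodes that report a loss above $\epsilon_0$. This removes at most $s$ good nodes and ensures $\Phi_0\le N\epsilon_0$. The proof above gives the round bound and at most $s+15s_\star\le2s$ unfitted good nodes. It also bounds the displacement by $\sqrt{32N\epsilon_0/\mu}$. With the same multipliers, the residual therefore grows by at most $l\theta$. □

## F Proof of Theorem 4

**Instance.** Take $\eta=1$, $\gamma=0$, $f_k\equiv0$, and

$$m=\lfloor\min\{\Lambda,B/b_0\}\rfloor,\qquad b=\lfloor B/m\rfloor,\qquad n=\lfloor\min\{Kbm/4,\ N/m\}\rfloor.$$

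Then $b\ge b_0$ and $B/2\le bm\le B$. Since $K\ge16$ and $N\ge4B$, we also have $n\ge4b\ge8$.

Let $S$ be a uniformly random set of $b$ groups, whose nodes are Byzantine. Put

$$P_S=\{p\in P:\ p(S)\ge b/(2n)\}.$$

This set is compact and convex, and contains the uniform vector. Good nodes use the construction with $P'=P_S$. Byzantine nodes follow the protocol using $P'=P$.

For $w\ge0$ supported on good nodes, Lemma 3(iii) gives $W\le2n\|\xi\|/\sqrt b$. Lemma 3(ii) then gives

$$\|w\|\le\Big(2+4\sqrt{\frac n{bm}}\Big)\|\xi\|\le4\sqrt K\,\|\xi\|.$$

By Lemma 4, the instance is admissible for every $S$.

**The set $S$ stays hidden.** We use Hoeffding's inequality for sampling without replacement (Hoeffding, 1963). It states that the mean of $b$ draws from numbers in $[0,2]$ falls at least $a$ below its expectation with probability at most $e^{-ba^2/2}$. Applied to the numbers $np_i$ with $a=1/2$, it gives

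$$\Pr[p\notin P_S]\le e^{-b/8}\qquad\text{for each fixed }p\in P.$$

Fix the algorithm's random seed. Consider a *reference run* in which all $nm$ nodes use $P'=P$. This run does not depend on $S$. Each call to one of these nodes determines a vector $p^k$ through (4), and the output $\hat y$ determines $p^{\hat y}$. By a union bound, all these vectors lie in $P_S$ with probability at least $1-(Q+1)e^{-b/8}\ge1/2$.

Assume this event. Restricting the maximum from $P$ to $P_S$ then changes neither the value nor the maximizer at any projection $\Pi_k$ of the reference run. So (4) still holds, and the projection, loss and gradient are unchanged. By induction on the calls, the actual run equals the reference run.

**Counting unfitted nodes.** Since $p^{\hat y}\in P_S$, Lemma 5 gives at least $nm/8$ good nodes with $g_k(\hat y)\ge\sigma/8$. Moreover,

$$\frac{nm}8\ge\frac1{16}\min\Big\{N,\ \frac{Kbm^2}4\Big\}\ge\frac1{16}\min\Big\{N,\ \frac{KB}{16}\min\{\Lambda,B/b_0\}\Big\}.$$

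Take $\epsilon=32\sigma/270$. Then $\epsilon<\sigma/8$ and $g_k(0)\le30\epsilon$. Averaging over the seed and $S$ yields a fixed $S$ for which the claimed bound holds with probability at least $1/2$.

Any other value of $\epsilon$ is obtained by replacing each $g_k(y)$ with $a^2g_k(y/a)$ for a suitable $a>0$. This preserves $L$, $\mu$ and $\Lambda$. □
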